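# A COALITIONAL QUASI-KY FAN MINIMAX INEQUALITY AND OPTIMAL APPROXIMATE STRONG NASH EQUILIBRIA IN GENERALIZED GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the quasi-Ky Fan minimax inequality of Liu [J. Nonlinear Var. Anal. 8 (2024), 249-264] to systems indexed by overlapping coalitions. We apply it to generalized games with compact convex strategy sets, continuous jointly quasi-concave payoffs, and convex-valued constraints having open lower sections and a closed fixed point set. Contrary to a claim of Liu, such games need not have strong Nash equilibria. We introduce $(a,b)$-strong Nash equilibria, at which, for concave nonnegative payoffs, no individual can gain a factor greater than $a$ and no larger finite coalition can gain a factor greater than $b$ for all its members. They exist in all such games if and only if either $1<a\le 3/2$ and $b\ge a+1/(4(a-1))$, or $a\ge 3/2$ and $b\ge 2$. For finitely many players, we also determine the families of coalitions against which exact stability is always attainable.

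**Keywords.** Approximate equilibrium; $\alpha$-core; Generalized games; Ky Fan minimax inequality; Strong Nash equilibrium.

## 1. Introduction

The minimax inequality of Ky Fan [1] is a standard route to equilibrium existence theorems. In its quasi version, the constraint set moves with the unknown. Cubiotti [2] and Castellani, Giuli and Pappalardo [3] treated lower semicontinuous constraints with a closed fixed point set in finite dimensions, and Scalzo [4] worked in locally convex spaces. Liu [5, Theorems 2.3 and 2.4] obtained solutions in arbitrary Hausdorff topological vector spaces for constraints with open lower sections.

One motivation for these results is Aumann's strong Nash equilibrium [6], a profile from which no coalition can profitably deviate. The existence theorems of Ichiishi [7], Laraki [8], Nessah and Tian [9], and Scalzo [4] impose conditions that tie the interests of different coalitions together. Liu [5, Theorem 4.2] asserts that continuity and quasi-concavity of the individual payoffs suffice. That assertion is false (Example 4.1), which raises the question of how much coalitional stability its hypotheses do guarantee.

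Two kinds of answers are available. Scarf [10] proved that quasi-concave games have a non-empty $\alpha$-core; see Kajii [11] and Martins-da-Rocha and Yannelis [12] for non-ordered preferences. However, the $\alpha$-core only excludes deviations that remain profitable under every retaliation. Approximate strong equilibria bound the gains against outsiders who stay put, and have been studied in particular models, such as scheduling games [13]. The factor 2 appears for pairwise deviations in network contribution games [14] and for polymatrix coordination games [15]. Recently, Liu, Farina and Ozdaglar [16] studied the computation of joint strategies that minimize coalitional gains. We know of no earlier bound independent of the number of players for general concave games.

This paper makes three contributions.

(1) We prove a coalitional quasi-Ky Fan inequality whose concavity hypothesis concerns one player at a time (Theorem 2.1). Its one-player case contains [5, Theorems 2.3 and 2.4].

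(2) Under hypotheses weaker than those of [5, Theorem 4.2], we find exactly the pairs $(a,b)$ for which an $(a,b)$-strong Nash equilibrium always exists (Theorems 3.1 and 4.1). The pair $(3/2,2)$ is one of them, whatever the number of players. We also find the exact trade-off for two players, and show that the $\alpha$-core contains a $(2,2)$-strong Nash equilibrium.

(3) For finitely many players, we characterize the families of permitted coalitions for which the exact conclusion of [5, Theorem 4.2] is true (Theorem 5.1).

## 2. Solutions of Coalitional Quasi-Ky Fan Minimax Inequalities

Let $N$ be a non-empty set. For $j\in N$, let $X_j$ be a non-empty convex subset of a Hausdorff topological vector space $E_j$. Put $X_S=\prod_{j\in S}X_j$ and $X=X_N$, with the product topologies. For $y\in X_S$ and $w\in X$, the point $(y,w_{-S})$ agrees with $y$ on $S$ and with $w$ elsewhere. Given mappings $K_j:X\to 2^{X_j}$, write
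$$K_S(x)=\prod_{j\in S}K_j(x),\qquad K=K_N,\qquad \Delta=\{x\in X\mid x\in K(x)\}.$$

Let $\mathcal C$ be a family of non-empty subsets of $N$, and let $\varphi_i^S:X_S\times X\to\mathbb R$ be given for $S\in\mathcal C$ and $i\in S$. An *objection* at $x$ is a pair $(S,y)$ with $S\in\mathcal C$, $y\in K_S(x)$ and $\varphi_i^S(y,x)>0$ for all $i\in S$. The *coalitional quasi-Ky Fan minimax inequality* asks for a point of $\Delta$ without objections:
$$\begin{cases}\text{Find }x^*\in K(x^*)\text{ such that, for all }S\in\mathcal C\text{ and }y\in K_S(x^*),\\ \varphi_i^S(y,x^*)\le 0\text{ for some }i\in S.\end{cases}\tag{2.1}$$

**Definition 2.1.** A compact convex set $A\subseteq X_j$ is *regular* if $A$ is finite-dimensional or $E_j$ is locally convex. A *regular selection* of $K_j$ on an open set $U\subseteq X$ is a continuous map $g$ from $U$ into a regular set, with $g(x)\in K_j(x)$ for all $x\in U$.

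Constant selections are regular. The convex hull of finitely many regular subsets of $X_j$ is regular.

**Definition 2.2.** The family $(\varphi_i^S)$ is *coalitionally quasi-concave* if the following holds. Whenever $i\in N$, $x\in\Delta$, $w\in K(x)$, and $i\in S_k\in\mathcal C$, $y^k\in K_{S_k}(x)$ for $1\le k\le m$,
$$x\in\operatorname{co}\{(y^k,w_{-S_k})\mid 1\le k\le m\}\quad\Longrightarrow\quad\min_k\varphi_i^{S_k}(y^k,x)\le 0.\tag{2.2}$$

Condition (2.2) never compares the functions of two different players. The next lemma explains why this suffices. It adapts the construction used by Scarf [10] for balanced families of coalitions; choosing a player of largest weight makes balancedness unnecessary.

**Lemma 2.1.** *Let $x\in\Delta$, with every $K_j(x)$ convex. For $1\le k\le m$, where $m\ge1$, let $\emptyset\ne S_k\subseteq N$, $y^k\in K_{S_k}(x)$ and $\lambda_k>0$. Suppose that*
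$$\sum_{k:\,j\in S_k}\lambda_k(y_j^k-x_j)=0\quad\text{for all }j\in N.\tag{2.3}$$
*Then there are $i\in N$ and $w\in K(x)$ such that $x\in\operatorname{co}\{(y^k,w_{-S_k})\mid i\in S_k\}$.*

*Proof.* Put $I_j=\{k\mid j\in S_k\}$ and $\lambda(J)=\sum_{k\in J}\lambda_k$. The function $j\mapsto\lambda(I_j)$ takes finitely many values. Let $i$ maximize it, and put $I=I_i\ne\emptyset$. Then
$$r_j:=\lambda(I\setminus I_j)\ge\lambda(I_j\setminus I)\quad\text{for all }j.$$
If $r_j=0$, then $I_j\setminus I=\emptyset$, and we set $w_j=x_j$. Otherwise set
$$w_j=x_j+\frac1{r_j}\sum_{k\in I_j\setminus I}\lambda_k(y_j^k-x_j).$$
By convexity, $w\in K(x)$. The $j$-th coordinate of $\sum_{k\in I}\lambda_k[(y^k,w_{-S_k})-x]$ is
$$\sum_{k\in I\cap I_j}\lambda_k(y_j^k-x_j)+r_j(w_j-x_j),$$
which vanishes by (2.3). Dividing by $\lambda(I)$ finishes the proof. □

**Theorem 2.1.** *Assume that*

*(i) $(\varphi_i^S)$ is coalitionally quasi-concave;*

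*(ii) each $K_j$ is convex valued, and there is a compact convex $C_j\subseteq X_j$ such that every point of $X$ has an open neighborhood on which $K_j$ has a regular selection with values in $C_j$;*

*(iii) if there is an objection at $x\in\Delta$, then there are $S\in\mathcal C$, an open neighborhood $U$ of $x$, and regular selections $g_j$ of $K_j$ on $U$, $j\in S$, such that $(S,(g_j(x'))_{j\in S})$ is an objection at every $x'\in U\cap\Delta$;*

*(iv) $\Delta$ is compact.*

*Then problem (2.1) has a solution.*

*Proof.* Suppose that every point of $\Delta$ has an objection. Cover $\Delta$ by finitely many neighborhoods $U_1,\dots,U_m$ as in (iii), with coalitions $S_k$ and selections $g_j^k:U_k\to A_j^k$, where $A_j^k$ is regular. Put
$$Y_j=\operatorname{co}\Big(C_j\cup\bigcup_{k:\,j\in S_k}A_j^k\Big).$$
The space $Y=\prod_jY_j$ is compact Hausdorff. For each $j$, assumption (ii) and a finite partition of unity on $Y$ give a continuous selection $f_j$ of $K_j|_Y$ with values in a regular set $A_j^0\subseteq C_j$. The set
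$$Z_j=\operatorname{co}\Big(A_j^0\cup\bigcup_{k:\,j\in S_k}A_j^k\Big)\subseteq Y_j$$
is regular, so its linear span is locally convex. Hence $Z=\prod_jZ_j$ is a non-empty compact convex subset of a Hausdorff locally convex space.

Since $\Delta$ is closed, there are continuous functions $\lambda_k:Z\to[0,1]$, with support in $U_k$, whose sum is at most 1 on $Z$ and equals 1 on $Z\cap\Delta$. For $0\le t\le1$, define
$$h_j^t(x)=x_j+t(f_j(x)-x_j)+(1-t)\sum_{k:\,j\in S_k}\lambda_k(x)(g_j^k(x)-x_j),$$
where the $k$-th term is zero outside $U_k$. The map $h^t=(h_j^t)_j$ sends $Z$ into $Z$ and is jointly continuous in $(t,x)$. By Tychonoff's fixed point theorem, it has a fixed point $x^t$.

For $t>0$, the fixed point equation expresses $x_j^t$ as a convex combination of $f_j(x^t)$ and those $g_j^k(x^t)$ with $\lambda_k(x^t)>0$. Thus $x^t\in\Delta$. Let $x\in Z\cap\Delta$ be a cluster point of $x^t$ as $t\downarrow0$. Then $h^0(x)=x$ and $\sum_k\lambda_k(x)=1$.

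Discard the indices with $\lambda_k(x)=0$, and put $y^k=(g_j^k(x))_{j\in S_k}$. The pairs $(S_k,y^k)$ are objections at $x$ and satisfy (2.3). Lemma 2.1 now contradicts (i). □

**Remark 2.1.** Let $N=\{1\}$ and $\mathcal C=\{N\}$. Then (i) follows from 0-diagonal quasi-concavity. If $x\mapsto\{y\in K(x)\mid\varphi(y,x)>0\}$ has open lower sections, then (iii) holds with constant selections.

Suppose also that $K$ has non-empty convex values and open lower sections, and that $K(x)$ meets a fixed compact convex set $X'\subseteq X$ for all $x$ outside a compact set $D$. Cover $D$ by $K^{-1}(y_1),\dots,K^{-1}(y_l)$. Then (ii) holds with $C_1=\operatorname{co}(X'\cup\{y_1,\dots,y_l\})$. Thus Theorem 2.1 contains [5, Theorems 2.3 and 2.4].

Local selection hypotheses such as (iii) are familiar from discontinuous games [17], and Laraki's quasi-concavity condition [8] amounts to forbidding relations of type (2.3) among profitable deviations. The point of Theorem 2.1 is that a condition on each player separately is enough.

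## 3. Existence of Approximate Strong Nash Equilibria in Generalized Games

Consider a generalized game $\Gamma=(X_i,F_i,P_i)_{i\in N}$ with feasible strategy mappings $F_i:X\to2^{X_i}$ and preference mappings $P_i:X\to2^X$. The set $N$ is arbitrary. From now on, a *coalition* is a non-empty finite subset of $N$, and $\mathcal N$ is the family of all coalitions. We use the notation of Section 2 with $K=F$, and the following assumptions for all $i\in N$.

(A1) $X_i$ is a non-empty compact convex subset of a Hausdorff topological vector space.

(A2) $F_i$ has non-empty convex values, and whenever $y_i\in F_i(x)$, it has a regular selection $g$ on a neighborhood of $x$ with $g(x)=y_i$.

(A3) $P_i$ has an open graph, and $x\notin\operatorname{co}P_i(x)$ for all $x\in X$.

(A4) $\Delta=\{x\in X\mid x\in F(x)\}$ is closed.

**Remark 3.1.** If $u_i$ is continuous and quasi-concave on $X$, then $P_i(x)=\{z\mid u_i(z)>u_i(x)\}$ satisfies (A3). A mapping with non-empty convex values and open lower sections satisfies (A2). Hence every game covered by [5, Theorem 4.2] satisfies (A1)–(A4).

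Given (A1), assumption (A2) also holds for lower semicontinuous $F_i$ with non-empty convex values in two cases: when $N$ is finite and all $E_j$ are Euclidean, and when $E_i$ is a Banach space and the values are closed. Indeed, replacing $F_i(x)$ by $\{y_i\}$ at one point preserves lower semicontinuity, and in these cases such a mapping has a continuous selection [18, Theorems 3.1‴ and 3.2″].

Let $\overline F$ be the mapping whose graph is the closure of the graph of $F$. For $a\ge1$, put
$$P_i^a(x)=\Big\{z\in X\ \Big|\ \frac1a z+\Big(1-\frac1a\Big)v\in P_i(x)\text{ for all }v\in\overline F(x)\Big\}.$$
These are the improvements on $x$ that survive dilution by any profile in $\overline F(x)$. Note that $P_i^1=P_i$.

**Definition 3.1.** Let $a,b\ge1$. Put $a_S=a$ if $|S|=1$, and $a_S=b$ if $|S|\ge2$. A point $x^*\in\Delta$ is an *$(a,b)$-strong Nash equilibrium* if there are no $S\in\mathcal N$ and $y\in F_S(x^*)$ such that $(y,x^*_{-S})\in P_i^{a_S}(x^*)$ for all $i\in S$.

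The $(1,1)$-strong Nash equilibria are exactly the strong Nash equilibria.

**Remark 3.2.** If $u_i$ is concave and nonnegative on $X$, then $u_i(z/a+(1-1/a)v)\ge u_i(z)/a$. Therefore
$$u_i(z)>a\,u_i(x)\quad\Longrightarrow\quad z\in P_i^a(x).$$
The converse holds when $F\equiv X$ and $u_i$ is affine with minimum 0. Thus Definition 3.1 is an ordinal form of the usual multiplicative approximation.

**Proposition 3.1.** *Let $\Gamma$ satisfy (A1)–(A4).*

*(a) Let $\mathcal C\subseteq\mathcal N$, and let $O_i^S\subseteq X_S\times X$ be open for $i\in S\in\mathcal C$. If the indicator functions of these sets are coalitionally quasi-concave, then there is $x^*\in\Delta$ such that no $S\in\mathcal C$ and $y\in F_S(x^*)$ satisfy $(y,x^*)\in\bigcap_{i\in S}O_i^S$.*

*(b) For every continuous $\theta:X_S\times X\times X\to X$, the set $\{(y,x)\mid\theta(y,x,v)\in P_i(x)\text{ for all }v\in\overline F(x)\}$ is open.*

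*Proof.* (a) Apply Theorem 2.1 with $C_j=X_j$. To verify (iii) at an objection $(S,y)$, take selections through the points $y_j$ by (A2). Since $S$ is finite and the sets $O_i^S$ are open, they give objections on a neighborhood.

(b) The complement is the projection, along the compact factor $X$, of the closed set $\{(y,x,v)\mid v\in\overline F(x),\ \theta(y,x,v)\notin P_i(x)\}$. Hence it is closed. □

**Lemma 3.1.** *Suppose that $\Gamma$ satisfies (A1)–(A4) and has no $(a,b)$-strong Nash equilibrium. Then there are $i\in N$, $x\in\Delta$, $w\in F(x)$, finitely many coalitions $S_k\ni i$, points $y^k\in F_{S_k}(x)$, and weights $\lambda_k>0$ of sum 1, such that $z^k:=(y^k,x_{-S_k})\in P_i^{a_{S_k}}(x)$ and*
$$\sum_k\lambda_k(z_j^k-x_j)+r_j(w_j-x_j)=0\quad\text{for all }j\in N,\qquad r_j:=\sum_{k:\,j\notin S_k}\lambda_k.\tag{3.1}$$

*Proof.* The sets $O_i^S=\{(y,x)\mid(y,x_{-S})\in P_i^{a_S}(x)\}$ are open by Proposition 3.1(b). By Proposition 3.1(a), their indicator functions violate (2.2). This gives the stated data with $x=\sum_k\lambda_k(y^k,w_{-S_k})$, which in coordinates is (3.1). □

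**Lemma 3.2.** *Assume (A2) and (A3). Let $x\in\Delta$ and $v\in F(x)$. Take finitely many $z^k\in P_i^{a_k}(x)$, where $a_k\ge1$, and weights $\mu_k\ge0$, not all zero. If $0\le\rho\le\sum_k\mu_k(a_k-1)$, then*
$$\sum_k\mu_k(z^k-x)+\rho(v-x)\ne0.$$

*Proof.* Let $\tau=\sum_k\mu_k(a_k-1)$. Put $v'=x+(\rho/\tau)(v-x)$, or $v'=x$ if $\tau=0$. Then $v'\in F(x)$, so $p^k=z^k/a_k+(1-1/a_k)v'\in P_i(x)$. The vector in question equals $\sum_k\mu_ka_k(p^k-x)$. It is nonzero because $x\notin\operatorname{co}P_i(x)$. □

Define $\psi(1)=+\infty$ and
$$\psi(a)=\begin{cases}a+\dfrac1{4(a-1)},&1<a\le3/2,\\[2mm]2,&a\ge3/2.\end{cases}$$
For $a>1$ and $\varepsilon=\min\{a-1,1/2\}$, we have
$$\psi(a)=1+\varepsilon+\frac1{4\varepsilon}=\frac{(1+2\varepsilon)^2}{4\varepsilon}.\tag{3.2}$$
The following is our main existence theorem for games.

**Theorem 3.1.** *Let $\Gamma$ satisfy (A1)–(A4). If $a>1$ and $b\ge\psi(a)$, then $\Gamma$ has an $(a,b)$-strong Nash equilibrium.*

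*Proof.* Suppose not, and take the data of Lemma 3.1. Note that $r_i=0$. Put
$$J=\{k\mid |S_k|\ge2\},\qquad t=\sum_{k\in J}\lambda_k.$$
For $k\notin J$, the vector $z^k-x$ vanishes outside coordinate $i$. If $t=0$, then (3.1) for $j=i$ gives $\sum_k\lambda_k(z^k-x)=0$. This contradicts Lemma 3.2 with $\rho=0$.

So $t>0$. Set $\mu_k=\lambda_k$ for $k\in J$, and $\mu_k=(1+1/t)\lambda_k$ for $k\notin J$. Define $v\in F(x)$ by
$$v_i=\frac1t\sum_{k\in J}\lambda_ky_i^k,\qquad v_j=x_j+r_j(w_j-x_j)\quad(j\ne i).$$
We claim that
$$\sum_k\mu_k(z^k-x)+(v-x)=0.\tag{3.3}$$
In a coordinate $j\ne i$, the indices outside $J$ contribute nothing, so (3.3) is (3.1). In coordinate $i$, the left side is $(1+1/t)\sum_k\lambda_k(y_i^k-x_i)$, which vanishes by (3.1).

With $\varepsilon$ as in (3.2), the arithmetic-geometric mean inequality gives
$$\sum_k\mu_k(a_{S_k}-1)\ge\Big(1+\frac1t\Big)(1-t)\varepsilon+t\Big(\varepsilon+\frac1{4\varepsilon}\Big)=\frac\varepsilon t+\frac t{4\varepsilon}\ge1.$$
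Thus (3.3) contradicts Lemma 3.2 with $\rho=1$. □

Remark 3.2 turns this into a statement about payoffs.

**Corollary 3.1.** *Let $\Gamma=(X_i,F_i,u_i)_{i\in N}$ satisfy (A1), (A2) and (A4), with every $u_i$ continuous, concave and nonnegative on $X$. For each $0<\varepsilon\le1/2$, there is $x^*\in F(x^*)$ such that*

*(a) $u_i(y_i,x^*_{-i})\le(1+\varepsilon)u_i(x^*)$ for all $i\in N$ and $y_i\in F_i(x^*)$;*

*(b) for all $S\in\mathcal N$ and $y\in F_S(x^*)$, some $i\in S$ satisfies $u_i(y,x^*_{-S})\le\big(1+\varepsilon+\frac1{4\varepsilon}\big)u_i(x^*)$.*

*For $\varepsilon=1/2$, the two factors are $3/2$ and $2$.*

Smaller coalitional constants are available when the number of players is fixed.

**Theorem 3.2.** *Let $\Gamma$ satisfy (A1)–(A4), with $2\le|N|=n<\infty$.*

*(a) If $n=2$, $1<a\le2$ and $b\ge a^2/(4(a-1))$, then $\Gamma$ has an $(a,b)$-strong Nash equilibrium.*

*(b) $\Gamma$ has a $(2-\frac1n,2-\frac1n)$-strong Nash equilibrium.*

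*Proof.* In each case, suppose the contrary and take the data of Lemma 3.1.

(a) Define $J$ and $t$ as in the proof of Theorem 3.1. Again $t>0$, and we define $v_i$ as there. For the other player $j$, we have $r_j=1-t$; put $v_j=w_j$. Set $\mu_k=\lambda_k$ on $J$ and $\mu_k=\lambda_k/t$ off $J$. Then
$$\sum_k\mu_k(z^k-x)+(1-t)(v-x)=0.$$
Indeed, coordinate $j$ is (3.1), and coordinate $i$ is (3.1) multiplied by $1/t$. Moreover,
$$\sum_k\mu_k(a_{S_k}-1)-(1-t)=\frac{a-1}t+tb-a\ge2\sqrt{(a-1)b}-a\ge0.$$
This contradicts Lemma 3.2.

(b) Put $\beta=1-1/n$. For a probability vector $\mu=(\mu_k)$, define
$$H_j=\beta+\sum_{k:\,j\in S_k}\mu_k,\qquad h_k=\min_{j\in S_k}H_j,\qquad M=\sum_k\lambda_kh_k.$$
These are positive continuous functions of $\mu$. By Brouwer's theorem, we may choose $\mu$ with $\mu_k=\lambda_kh_k/M$ for all $k$.

Assign each $k$ to a player $j\in S_k$ with $H_j=h_k$, and let $m_j$ be the total $\mu$-weight assigned to $j$. Then $\sum_jm_j=1$ and $H_j\ge\beta+m_j$. By concavity of $s\mapsto s/(\beta+s)$,
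$$\frac1M=\sum_k\frac{\mu_k}{h_k}\le\sum_{j\in N}\frac{m_j}{\beta+m_j}\le\frac1{\beta+1/n}=1.$$
Hence $\mu_k\le\lambda_kH_j$ whenever $j\in S_k$.

Define $v$ by $\sum_k\mu_k(z^k-x)+\beta(v-x)=0$. Using $H_j$ times (3.1), we obtain
$$\beta(v_j-x_j)=\sum_{k:\,j\in S_k}(H_j\lambda_k-\mu_k)(y_j^k-x_j)+H_jr_j(w_j-x_j).$$
The coefficients on the right are nonnegative and sum to $\beta$. Thus $v\in F(x)$, contradicting Lemma 3.2 with $\rho=\beta$. □

We say that $x^*\in\Delta$ belongs to the *$\alpha$-core* if no $S\in\mathcal N$ and $y\in F_S(x^*)$ satisfy $(y,v_{-S})\in P_i(x^*)$ for all $i\in S$ and $v\in\overline F(x^*)$. For finite $N$, such a point is weakly Pareto optimal in $F(x^*)$. The next result strengthens the conclusion of Scarf's theorem [10].

**Theorem 3.3.** *If $\Gamma$ satisfies (A1)–(A4), then its $\alpha$-core contains a $(2,2)$-strong Nash equilibrium.*

*Proof.* Let
$$O_i^S=\{(y,x)\mid(y,v_{-S})\in P_i(x)\text{ for all }v\in\overline F(x)\}\ \cup\ \{(y,x)\mid(y,x_{-S})\in P_i^2(x)\}.$$
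By Proposition 3.1, it suffices to verify (2.2) for the indicator functions. Suppose that it fails, so that $x=\sum_k\lambda_kq^k$ is a convex combination, with $q^k=(y^k,w_{-S_k})$ and $(y^k,x)\in O_i^{S_k}$. For each $k$, either $q^k\in P_i(x)$, or
$$\tfrac12(q^k+x)=\tfrac12(y^k,x_{-S_k})+\tfrac12(x_{S_k},w_{-S_k})\in P_i(x),$$
since $(x_{S_k},w_{-S_k})\in F(x)$. Thus $q^k-x=c_k(p^k-x)$ with $c_k\in\{1,2\}$ and $p^k\in P_i(x)$. Then $\sum_k\lambda_kc_k(p^k-x)=0$, contrary to (A3). □

## 4. Optimality of the Constants

All games in this section are normal-form games, that is, $F_i\equiv X_i$.

**Example 4.1.** Consider the following version of the prisoner's dilemma:
$$X_1=X_2=[0,1],\qquad u_1(x)=x_2-\tfrac12x_1^2,\qquad u_2(x)=x_1-\tfrac12x_2^2.$$
The only Nash equilibrium is $(0,0)$, and both players prefer $(1,1)$. So there is no strong Nash equilibrium. The payoffs are smooth and concave, and $x\mapsto(-\partial u_i/\partial x_i)_i$ is the identity.

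This refutes Theorems 4.2, 4.3, 5.2 and 5.3 and Corollary 4.1 of [5]. The proof of [5, Theorem 4.2] selects a point of a finite set that minimizes several functions simultaneously, and such a point need not exist. The minimax inequalities of [5] are not affected.

Our lower bounds come from one family of games. For $n\ge2$ and $0\le\gamma\le1$, the game $G(n,\gamma)$ has players $1,\dots,n$. Player $i$ chooses gifts $x_{ij}\ge0$ to the players $j\ne i$, of total at most 1. Put
$$d_i=\sum_{j\ne i}x_{ij},\qquad r_i=\sum_{j\ne i}x_{ji},\qquad u_i=\gamma(1-d_i)+r_i.$$
The strategy sets are simplices, and the payoffs are affine with minimum 0. By Remark 3.2, $z\in P_i^a(x)$ if and only if $u_i(z)>au_i(x)$.

**Theorem 4.1.** *Let $a\ge1$ and $1\le b<\psi(a)$. Then some $G(n,\gamma)$ has no $(a,b)$-strong Nash equilibrium. For every fixed $k\ge2$, this remains true when only single players and coalitions of exactly $k$ players may deviate.*

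*Proof.* If $a=1$, increase $a$ slightly while keeping $b<\psi(a)$; this only enlarges the set of equilibria. So assume $a>1$, and put
$$\varepsilon=\min\{a-1,\tfrac12\},\qquad\gamma=\frac{2\varepsilon}{1+2\varepsilon},\qquad\delta=\frac{(\psi(a)-b)\gamma}2.$$
Choose $n$ with $\delta n\ge k$ and $k(k-1)/(\delta n-1)<\delta$. Let $x$ be a profile at which no player $i$ can obtain more than $au_i(x)$ alone. We find a profitable coalition of size $k$. Bars denote averages over the players, so that $\bar r=\bar d$ and
$$\bar u=\frac{2\varepsilon+\bar d}{1+2\varepsilon}\ge\gamma.$$

First, $\bar d\le2\varepsilon$. This is clear if $\varepsilon=1/2$. Otherwise $a=1+\varepsilon$. Player $i$ gains $\gamma d_i$ by cancelling all gifts, so $\gamma d_i\le\varepsilon u_i$. Averaging gives $2\bar d\le2\varepsilon+\bar d$, as required.

By (3.2),
$$1+\bar d-\psi(a)\bar u=\frac{(1-2\varepsilon)(2\varepsilon-\bar d)}{4\varepsilon}\ge0.$$
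Hence the numbers $t_i=1+r_i-bu_i$ have average at least $2\delta$. Also $t_i\le1$, since $bu_i\ge r_i$. Therefore $L=\{i\mid t_i>\delta\}$ has at least $\delta n$ elements.

The members of $L$ give at most $|L|$ in total. For a uniformly random $k$-element subset of $L$, the expected total of the gifts between its members is thus at most
$$|L|\cdot\frac{k(k-1)}{|L|(|L|-1)}<\delta.$$
Choose such a subset $S$ with total less than $\delta$. Arrange $S$ in a cycle, and let each member give the whole unit to the next. Each $i\in S$ then obtains more than $1+r_i-\delta$, which exceeds $bu_i(x)$. □

Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.1.** *For $a,b\in[1,\infty)$, the following are equivalent:*

*(a) every generalized game satisfying (A1)–(A4) has an $(a,b)$-strong Nash equilibrium;*

*(b) every normal-form game with finitely many players, finite-dimensional simplices as strategy sets, and affine payoffs has one;*

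*(c) $b\ge\psi(a)$.*

**Theorem 4.2.** *(a) If $1<a<2$ and $1\le b<a^2/(4(a-1))$, then $G(2,2(a-1)/a)$ has no $(a,b)$-strong Nash equilibrium.*

*(b) If $n\ge4$ and $1\le b<2-\frac2{n-1}$, then $G(n,0)$ has no $(b,b)$-strong Nash equilibrium.*

*Proof.* (a) Put $\varepsilon=a-1$, $\gamma=2\varepsilon/a\in(0,1)$ and $B=a^2/(4\varepsilon)$, so that $\gamma(2-\gamma)=1/B$. Suppose that $x$ is an equilibrium, and let $d=\max\{d_1,d_2\}$. The player giving $d$ may cancel the gift, so
$$\gamma d\le\varepsilon\big(\gamma(1-d)+d\big).$$
This simplifies to $d\le\gamma$. In particular, both payoffs are positive. We may assume $u_1\ge u_2$. Then
$$u_1+\gamma u_2=\gamma+\gamma^2+(1-\gamma^2)d_2\le\frac{1+\gamma}B.$$
If player 1 gives $s\in[0,1]$ and player 2 gives 1, the payoffs become $u_1'=1+\gamma(1-s)$ and $u_2'=s$. Their ratio $u_2'/u_1'$ runs from 0 to 1, so we may choose $s$ with $(u_1',u_2')=\kappa(u_1,u_2)$ for some $\kappa$. Since $u_1'+\gamma u_2'=1+\gamma$, we get $\kappa\ge B>b$, a contradiction.

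(b) Let $x$ be an equilibrium, $\beta=b-1\in[0,1)$ and $t_i=1-\beta u_i$. Suppose that player 1 has the smallest payoff. Since $\sum_iu_i\le n$, we have $u_1\le1$.

If players 1 and $j$ give each other their whole units, they gain $1-x_{j1}$ and $1-x_{1j}$, respectively. Hence $x_{j1}\ge t_1\ge t_j$ or $x_{1j}\ge t_j$. In either case $t_j\le x_{j1}+x_{1j}$. Summing over $j\ne1$ gives
$$n-1-\beta(n-u_1)\le u_1+1.$$
Thus $n-2\le\beta n+(1-\beta)u_1\le\beta(n-1)+1$. This means $b\ge2-\frac2{n-1}$, a contradiction. □

**Remark 4.1.** Let $b_n$ be the infimum of those $b$ for which every $n$-player game satisfying (A1)–(A4) has a $(b,b)$-strong Nash equilibrium. Theorems 3.2 and 4.2 give
$$b_2=\frac43,\qquad 2-\frac2{n-1}\le b_n\le2-\frac1n\quad(n\ge4).$$
Also, neither constant in Theorem 3.3 can be lowered. For the second constant, this is Theorem 4.1. For the first, Theorem 4.2(a) with $b=1$ shows that weak Pareto optimality can be incompatible with any prescribed individual factor $a<2$.

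## 5. Exact Equilibria for Restricted Families of Coalitions

Let $N$ be finite and $\mathcal C\subseteq\mathcal N$. Following [8], call $x^*\in\Delta$ a *$\mathcal C$-equilibrium* if no $S\in\mathcal C$ and $y\in F_S(x^*)$ satisfy $(y,x^*_{-S})\in P_i(x^*)$ for all $i\in S$. The *components* of $\mathcal C$ are the classes of the equivalence relation on $\mathcal C$ generated by $S\cap T\ne\emptyset$.

For normal-form games with quasi-concave payoffs, Ray and Vohra [19] proved existence when $\mathcal C$ is a partition. The next theorem shows exactly how far that can be extended.

**Theorem 5.1.** *Let $N$ be finite. Every generalized game on $N$ satisfying (A1)–(A4) has a $\mathcal C$-equilibrium if and only if, in each component of $\mathcal C$, all coalitions have a common member. The condition is necessary already for normal-form games with linear payoffs.*

*Proof.* Sufficiency: Let $N_l$ be the union of the $l$-th component, and let $i_l$ be a common member of its coalitions. The sets $N_l$ are disjoint. For every $i\in N_l$, put
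$$O_i^{N_l}=\{(y,x)\mid(y,x_{-N_l})\in P_{i_l}(x)\}.$$
These sets are open. If $x\in\operatorname{co}\{(y^k,w_{-N_l})\}_k$, then also $x\in\operatorname{co}\{(y^k,x_{-N_l})\}_k$. Hence (A3) gives (2.2) for the family $\{N_l\}$.

Take $x^*$ from Proposition 3.1(a). Since $x^*\in F(x^*)$, a feasible deviation of a coalition $S$ in the $l$-th component is also a feasible deviation of $N_l$. It therefore does not benefit $i_l\in S$.

Necessity: Let every $X_j$ be the Euclidean unit ball of $\mathbb R^N$, and put $u_i(x)=\sum_{j\in N}x_{ji}$. Let $x$ be a $\mathcal C$-equilibrium and $S\in\mathcal C$. Write $\pi_S$ for the orthogonal projection onto the coordinates in $S$, and put $\sigma=\sum_{j\in S}\pi_Sx_j$.

If $\|\sigma\|<|S|$, then for small $\eta>0$ all members of $S$ can play $(\sigma+\eta\mathbf 1_S)/|S|$, and each gains $\eta$. Thus $\|\sigma\|=|S|$. By strict convexity of the norm, the vectors $x_j$, $j\in S$, all equal one unit vector supported in $S$.

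Intersecting coalitions have the same vector, and hence so do all coalitions in a component. The support of that vector is non-empty and lies in each of them. □

## 6. Concluding Remarks

Theorem 2.1 reduces a problem about overlapping coalitions to a condition on single players. Under the hypotheses of [5, Theorem 4.2], it yields $(a,b)$-strong Nash equilibria for $b\ge\psi(a)$, and Section 4 shows that no other pair can be guaranteed.

The results for games with payoff functions need quasi-concavity in the whole profile, so they do not apply to general mixed extensions of finite games. The bounds on payoff ratios in Corollary 3.1 use concavity and nonnegativity as well. Quasi-concavity cannot replace concavity there, since raising the payoffs of $G(2,1/2)$ to a large power defeats any prescribed ratio. We have not determined the exact value of $b_n$ for $n\ge3$.
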